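# Covering Moving Grid Points by k Cylinders or Annuli: The Coreset Exponent Is k/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider points that move in $\Re^d$ along polynomial trajectories whose coefficients are integers in $[-\Delta,\Delta]$. We seek a small subset such that, at any time, any $k$ cylinders covering the subset cover all the points after an $\varepsilon$-expansion. The axes of the cylinders are lines, and their radii may differ. Edwards and Varadarajan's theorem gives a subset of size polynomial in $\log\Delta$, with an exponent that is exponential in $k$. We show that the right exponent is $k/2$, for all fixed $d,k\ge2$, fixed $\varepsilon$, and any fixed positive degree of motion. Linearly moving points in the plane can require $\Omega((\log\Delta)^{k/2})$ points, and $(\log\Delta)^{k/2+o(1)}$ points always suffice. The same bounds hold for $k$ annuli in the plane.

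## 1 Introduction

A *cylinder* in $\Re^d$, $d\ge2$, consists of the points within distance $r\ge0$ of a line. In the plane, this is a slab. An *annulus* consists of the points of the plane within distance $r$ of a circle. We use the word *tube* for either shape; the tubes in a cover are all of one kind. The $\varepsilon$-expansion of a tube is obtained by replacing $r$ with $(1+\varepsilon)r$.

A *moving grid point* of degree $\mu$ has position $p[t]=a_0+a_1t+\dots+a_\mu t^\mu$ at time $t$, where each $a_j$ has integer coordinates in $[-\Delta,\Delta]$. Let $P$ be a set of such points. A subset $Q\subseteq P$ is a $(k,\varepsilon)$ *coreset* if, whenever $k$ tubes cover $Q[t]$ at some time $t$, their $\varepsilon$-expansions cover $P[t]$. Each tube has its own $r$.

For one tube there are coresets of constant size, even for moving points with real coefficients [1]. Har-Peled [6] showed that this fails for two slabs. Edwards and Varadarajan [5] recovered a positive result on the grid: in fixed dimension, stationary grid points have a coreset for $k$ slabs of size $(\log\Delta)^{O(1)}$. Their two sample applications, obtained by linearization, are annuli and moving points. The exponent produced by their recurrence grows exponentially with $k$, with a base that depends on the dimension after linearization.

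Tukan et al. [7] state a bound of $(\log\Delta)^{O(jk)}$ for stationary points and $k$ cylinders of a common radius around $j$-flats, with a constant expansion factor. Coresets of a weaker kind for cylinders appear in [2]. In the other direction, Har-Peled's example gives $\Omega(\log\Delta)$ on the grid, and there is a logarithmic lower bound on the related total sensitivity [8]. We know of no earlier lower bound whose exponent grows with $k$.

We determine the exponent. Throughout, $d,k,\mu,\varepsilon$ are constants and logarithms are to base 2.

**Theorem 1.** *Let $k\ge2$ and $\varepsilon>0$. For all large $\Delta$, there is a set of $\Omega((\log\Delta)^{k/2})$ linearly moving grid points in the plane, no proper subset of which is a $(k,\varepsilon)$ coreset. This holds for slabs, for annuli, and for cylinders in any $\Re^d$ containing the plane. If $k$ is even, the points are stationary.*

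**Theorem 2.** *Let $k\ge1$, $0<\varepsilon<1$, and fix $\eta>0$. Any set of $n$ moving grid points of degree $\mu$ in $\Re^d$ has a $(k,\varepsilon)$ coreset for cylinders of size $O((\log\Delta)^{k/2+\eta})$. For $d=2$, the same is true for annuli. The coreset can be found in expected time $n(\log\Delta)^{O(1)}$.*

Thus the ambient dimension, the curvature of the annuli, and degrees of motion beyond the first have no effect on the exponent. The exponent also need not be an integer: for three slabs in the plane it is $3/2$.

For stationary points and even $k$, the two theorems again match. Our matching example for odd $k$ uses motion. Theorem 2 makes no claim about cylinders around flats of dimension two or more.

**Technique.** In Har-Peled's example, two slabs single out one of $\log\Delta$ points by closing in on it from opposite sides. Nesting the example gains a factor of $\log\Delta$ for each pair of slabs. To use an odd slab, we let three slabs work in pairs over three rounds, with $\sqrt{\log\Delta}$ choices in each round. One slab must sit out the middle round and then resume at a position that depends on its outcome. The choice of time supplies this position.

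For the upper bound, we show that it suffices to follow two tubes at a time. We can either simplify the instance, which can happen only a constant number of times, or keep about a $1/h$ fraction of the points while dividing the number of relevant scales of *two* tubes by about $h$.

Section 2 proves two geometric lemmas, and Section 3 proves Theorem 1. Section 4 bounds the size of a set from which no point can be dropped, and Section 5 deduces Theorem 2.

## 2 Preliminaries

A set $Q$ *protects* a point $p$ if, whenever $k$ tubes cover $Q[t]$, their $\varepsilon$-expansions cover $p[t]$. Any superset of $Q$ then also protects $p$. A set $X$ is *irreducible* if no $p\in X$ is protected by $X\setminus\{p\}$. An irreducible set is its own only coreset.

For a moving point $q$, let $\hat q\in\mathbb Z^D$ list all monomials of degree at most two in the coefficients of $q$. Here $D$ is a constant, and the entries of $\hat q$ are at most $\Delta^2$ in absolute value. For a fixed time $t$ and a quadratic polynomial $f$, the value $f(q[t])$ is a linear function of $\hat q$. Put $K=\max\{100,(1+2/\varepsilon)^2\}$.

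**Lemma 1.** *Suppose that $y$ lies outside the $\varepsilon$-expansions of $k$ tubes. Then there are quadratic polynomials $f_1,\dots,f_k$ with the following properties.*

*(a) $f_i(y)=0$, and $1\le f_i\le K$ on the $i$th tube.*

*(b) For any three distinct indices there are six numbers $c_{i,e}\ge0$, not all zero, where $i$ is one of the three indices and $e\in\{1,2\}$. At every point of $\Re^d$, the largest of the six terms $c_{i,e}|f_i|^e$ is at most $K$ times the second largest.*

*Proof.* Take $y$ as the origin. Let $r_i$ be the parameter of the $i$th tube, and let $\delta_i>\varepsilon r_i$ be its distance from $y$. Call the three indices $A,B,C$.

*Cylinders.* Let $v_i$ be the direction of the $i$th axis. On the cylinder, the distance to the line $\Re v_i$ lies in $[\delta_i,\delta_i+2r_i]$. So
$$f_i(x)=|x|^2\sin^2\angle(x,v_i)/\delta_i^2$$
satisfies (a).

The sine of the angle between two lines is a Euclidean metric, being proportional to the Frobenius distance between their projection matrices. By Ptolemy's inequality, $\sin\angle(v_B,v_C)\sin\angle(x,v_A)$ and the two analogous products satisfy the triangle inequality. Hence the two largest of their squares are within a factor 4. For (b), take $c_{A,1}=\delta_A^2\sin^2\angle(v_B,v_C)$, similarly for $B$ and $C$, and $c_{i,2}=0$. If all three axes are parallel, take $c_{i,1}=\delta_i^2$ instead.

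*Annuli.* Let $o$ be the center of the $i$th annulus, and consider
$$|x-o|^2-|o|^2=(|x-o|-|o|)(|x-o|+|o|).$$
On the annulus, each factor has constant sign, has absolute value at least $\delta_i$, and varies by at most $2r_i$. So a suitable multiple $f_i$ satisfies (a).

The polynomials $f_A,f_B,f_C$ lie in the span of $x_1,x_2,|x|^2$. Either they are linearly dependent, or we can express $x_1,x_2,|x|^2$ in terms of them and substitute into $x_1^2+x_2^2-|x|^2=0$. In both cases we get a nontrivial identity
$$\sum_{i,j}G_{ij}f_if_j+\sum_i b_if_i=0$$
with $G$ positive semidefinite. Put $c_{i,1}=|b_i|$ and $c_{i,2}=G_{ii}$.

Suppose that at some point one of the six terms has a value $\tau$ that is more than 100 times each of the others. Since $G_{ij}^2\le G_{ii}G_{jj}$, each of the three mixed terms $|2G_{ij}f_if_j|$ is at most $\tau/5$. The identity then gives $\tau\le 5\tau/100+3\tau/5$, which is false. ∎

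The next lemma is a version of the familiar volume-growth argument; compare its use for online coresets in [9].

**Lemma 2.** *Let $\mathcal F$ be a finite set of linear functions on $\Re^D$, and let $g\ge0$. Suppose $|f(v_j)|\le2^g$ for all $f\in\mathcal F$ and $1\le j\le h$. Define the excess $e_j$ to be the least nonnegative number such that*
$$|f(v_j)|\le 2^{e_j}\max\{1,|f(v_1)|,\dots,|f(v_{j-1})|\}\quad\text{for all }f\in\mathcal F.$$
*Then the average excess is at most $Dg/h+\log D$.*

*Proof.* Factor out the common kernel of $\mathcal F$. Let $C_0$ be the body on which $|f|\le1$ for all $f\in\mathcal F$, and let $C_j=\mathrm{conv}(C_{j-1}\cup\{\pm v_j\})$.

If $e_j>0$, some linear function $\varphi$ has $|\varphi|\le1$ on $C_{j-1}$ and $\varphi(v_j)=2^{e_j}$. By Brunn's theorem, the section of $C_{j-1}$ by $\varphi=0$ is the largest among parallel sections. The body $C_j$ contains the double cone over this section with apexes $\pm v_j$. Therefore
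$$\mathrm{vol}(C_j)\ge 2^{e_j}\mathrm{vol}(C_{j-1})/D.$$
This also holds when $e_j=0$. Multiply these inequalities and use $C_h\subseteq2^gC_0$. ∎

## 3 The Lower Bound Construction

Fix an integer $R>5(1+\varepsilon)$, and let $m$ be large. Call a set of moving points in the plane *$k$-separated* if every point $p$ has a time $t_p\in[0,R^m]$ and $k$ nonconstant affine functions $\varphi_i$, all nonzero at $p[t_p]$, such that every other point $q$ satisfies
$$|\varphi_i(q[t_p])|\le(4/R)\,|\varphi_i(p[t_p])|\quad\text{for some }i.\tag{1}$$

Such a set is irreducible for slabs. Indeed, the interiors of the slabs $|\varphi_i|\le(5/R)|\varphi_i(p[t_p])|$ cover the other points, and their $\varepsilon$-expansions miss $p[t_p]$. These finitely many strict inequalities survive if each central line is replaced by a sufficiently large tangent circle. So the set is also irreducible for annuli. In $\Re^d$, use the cylinders with the same axes and radii as the slabs.

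**Three slabs.** For $a,b,c\in\{1,\dots,m\}$, put $u=R^b+R^{c-m}$ and $w=R^{-m(b+1)-c}$, and define
$$p_{abc}[t]=\big(R^{2ma}(u+w-t),\ R^{-2ma}u\big).$$
For $p=p_{abc}$, use the time $t=R^b$ and the functions
$$x,\qquad y,\qquad \varphi=R^{-2ma}x-R^{2ma}y+R^b.$$
At $p[t]$ we have $x\ge R^{2ma+c-m}$, $y\ge R^{-2ma+b}$, and $\varphi=w$. For any other point $q=p_{a'b'c'}$, one of the following cases gives (1).

| Case | Value at $q[t]$ |
|---|---|
| $a'<a$ | $\lvert x\rvert\le 2R^{2ma-m}$ |
| $a'>a$ | $0<y\le 2R^{-2ma-m}$ |
| $a'=a,\ b'<b$ | $0<y\le 2R^{-2ma+b-1}$ |
| $a'=a,\ b'>b$ | $0<\varphi=w'\le w/R$ |
| $a'=a,\ b'=b,\ c'<c$ | $0<x\le 2R^{2ma+c-1-m}$ |
| $a'=a,\ b'=b,\ c'>c$ | $0<\varphi=w'\le w/R$ |

So these $m^3$ points are 3-separated. Scaling the plane by $R^{3m^2}$ makes all their coefficients integers of size $R^{O(m^2)}$.

**Two more slabs.** Let $P$ be $k$-separated, and let the integer $B\ge1$ bound the absolute values of its coordinates during $[0,R^m]$. We put a copy of $P$ at each point of Har-Peled's example, in the form given in [5]:
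$$P'=\{\,B\,(R^j,R^{m^2+1-j})+p\ :\ 1\le j\le m^2,\ p\in P\,\}.$$
For the point $(j,p)$, keep the time $t_p$. The translated functions of $p$ handle the rest of copy $j$. The function $x$ handles the earlier copies, since $(R^{j-1}+1)/(R^j-1)\le4/R$. Likewise, $y$ handles the later copies. Thus $P'$ is $(k+2)$-separated, and $|P'|=m^2|P|$.

### Size and Coordinates

For odd $k$, start with the three-slab set. For even $k$, start with one stationary point, which is 0-separated. Repeating the last step gives a $k$-separated set of $m^k$ points, with integer coefficients of size $R^{O(m^2)}$. We may therefore take $m=\Omega(\sqrt{\log\Delta})$, which proves Theorem 1.

## 4 The Size of an Irreducible Set

**Proposition 1.** *For every $\eta>0$, an irreducible set has $O((\log\Delta)^{k/2+\eta})$ points.*

Let $X$ be irreducible. For each $p\in X$, choose a time $t_p$ and $k$ tubes that cover the other points and whose expansions miss $p[t_p]$. Apply Lemma 1, and write $f_i(p,q)$ for the value of the $i$th polynomial at $q[t_p]$. Then $f_i(p,p)=0$, and $f_i(p,q)$ is linear in $\hat q$. In particular, the matrix $f_i$ has rank at most $D$.

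We call the indices $i$ *colors*, and write $p\to_i q$ if $1\le f_i(p,q)\le K$. Every ordered pair of distinct points has at least one color. An *$(A,B)$-chain* is a sequence of $\ell=4D$ points $z_1,\dots,z_\ell$ such that
$$z_j\to_A z_{j'}\quad\text{and}\quad z_{j'}\to_B z_j\qquad\text{whenever }j'<j.$$

### Constants and Scales

The following constants are independent of $\Delta$ and $X$. Let $M=4\log K$, and let $E_r=(D+1-r)(M+2)$ for $0\le r\le D$. Starting from $\rho_0=1$, choose for $j=0,\dots,k^2$ an integer $h_j\ge5D$ with
$$(h_j/5D)^{1+2\eta}>6h_j/\rho_j,\tag{2}$$
and set $\zeta_j=1/(100h_j^2)$ and $\rho_{j+1}=\zeta_j\rho_j$. Put
$$\rho=\rho_{k^2+1},\qquad T=(E_0+1+4\log D)\max_jh_j.$$

By Ramsey's theorem, every subset of $X$ of a sufficiently large constant size contains a chain. Averaging over such subsets gives constants $\beta>0$ and $n_0$ with the following property. For $n\ge n_0$, any set of at least $\rho n$ points contains at least $\beta n^\ell$ chains of a single type $(A,B)$. We take $n_0\ge\max_j h_j/\rho$, and put $\gamma=\min\{\beta/\ell,\rho/k\}$.

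Let
$$\lambda=\max\{T,\ \log(KD\cdot D!\,\Delta^{2D})\}=O(\log\Delta).$$
A *ratio* of $p$ is a number $\omega=|\log(c/c')|$, where $c,c'$ are nonzero coefficients from one of its sextuples in Lemma 1(b). A point has at most $15\binom k3$ ratios. Classify each ratio as at most 1, greater than $3\lambda$, or otherwise by the interval $(2^{j-1},2^j]$ containing it.

Replace $X$ by a largest subset on which these classes agree. This loses a factor $(\log\lambda)^{O(1)}$, which does not affect the proposition. There is now a set $\Sigma\subset[1,\infty)$ of constant size, containing 1, such that every ratio in $(1,3\lambda]$ lies in $(S/2,S]$ for some $S\in\Sigma$.

### An Extremal Subset

For nonempty $Y\subseteq X$, we make three definitions.

- The *depth* of color $i$ is $g_i(Y)=\max\{1,\ \log\max_{p,q\in Y}|f_i(p,q)|\}$.
- Color $i$ is *live* on $Y$ if $p\to_iq$ for some $p,q\in Y$.
- For $S\in\Sigma$, let $r_{i,S}(Y)$ be the least $r$ such that $f_i$, restricted to $Y\times Y$, is entrywise within $2^{E_rS}$ of a matrix of rank at most $r$.

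Let $V=\{\lambda\}\cup\{2^jS: S\in\Sigma,\ j\in\mathbb Z,\ |j|\le1+\log T\}$, and define
$$\nu(Y)=\#\{\text{live colors}\}+\sum_{i,S}r_{i,S}(Y)+\sum_i\#\{v\in V:v<g_i(Y)\}.$$
This integer is bounded by a constant. None of its summands, and no depth, increases on passing to a subset.

Put $\kappa=\gamma\,2^{-(T+3)D-1}$. Choose a nonempty $Y\subseteq X$ that maximizes
$$\Phi(Y)=\kappa^{\nu(Y)}\,|Y|\,\prod_{i=1}^k\min\{g_i(Y),\lambda\}^{-(1/2+\eta)}.$$
For the rest of this section, write $n=|Y|$ and $g_i=g_i(Y)$. If $n<n_0$, then $\Phi(X)\le\Phi(Y)<n_0$, so $|X|=O(\lambda^{k/2+k\eta})$. Since $\eta$ is arbitrary, this proves the proposition. We therefore assume $n\ge n_0$ and derive a contradiction.

**Lemma 3.** *If $Z\subseteq Y$ and $|Z|\ge\gamma n$, then $\nu(Z)=\nu(Y)$. Moreover, $g_i(Z)>T$ for every color $i$ that is live on $Y$.*

*Proof.* By maximality, a subset with smaller $\nu$ has at most $\kappa n$ points. This gives the first claim.

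Suppose $g_i(Z)\le T$. The maximum of $|f_i(p,\cdot)|$ over $p\in Z$ is a seminorm on $\Re^D$, in which the lifted points of $Z$ have length at most $2^T$. They can be split into at most $2^{(T+3)D}$ sets of diameter less than 1. Since $f_i(p,p)=0$, color $i$ is live on none of these sets. One of them has more than $\kappa n$ points, a contradiction. ∎

Call color $i$ *settled* if $g_i\le\lambda$ and no element of $\Sigma$ lies in $[g_i/T,Tg_i]$. For a settled color, let $s_i$ be the largest element of $\Sigma$ below $g_i$. Then $1\le s_i<g_i/T$, and
$$\text{no ratio lies in }(s_i,\,3g_i].\tag{3}$$

Let $r=r_{i,s_i}(Y)$. Fix a matrix $F_i$ that witnesses this value, and put $L_i=2^{E_rs_i+1}$. The matrix $F_i$ is nonzero because $g_i>E_0s_i$. Call the pair $(p,q)$ *$i$-small* if $|f_i(p,q)|\le L_i$, and *$i$-large* otherwise. If $p\to_iq$, the pair is $i$-small. On an $i$-large pair, $|F_i|$ and $|f_i|$ agree within a factor 2.

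The next lemma says that every nonzero column of $F_i$ grows along almost all $i$-small pairs.

**Lemma 4.** *Let $i$ be settled, and suppose that column $z$ of $F_i$ is nonzero. For every $p\in Y$, the set*
$$W_i(p,z)=\{q\in Y:\ (p,q)\text{ is $i$-small and }|F_i(q,z)|\le2^{Ms_i}|F_i(p,z)|\}$$
*has fewer than $\gamma n$ points.*

*Proof.* Write $W=W_i(p,z)$ and $r=r_{i,s_i}(Y)$. By Lemma 3, it suffices to show $r_{i,s_i}(W)<r$.

If $F_i(p,z)=0$, the rows indexed by $W$ vanish in column $z$. They therefore span a proper subspace of the row space, which suffices. Otherwise, perform one step of Gaussian elimination:
$$F'(q,q')=F_i(q,q')-F_i(q,z)F_i(p,q')/F_i(p,z).$$
This matrix has rank at most $r-1$. For $q'\in W$ we have $|F_i(p,q')|\le3\cdot2^{E_rs_i}$. Hence on $W\times W$,
$$|F'-f_i|\le 2^{E_rs_i}(1+3\cdot2^{Ms_i})\le2^{E_{r-1}s_i}.\qquad∎$$

### Reduction to Two Colors

**Stage 1: Choosing the colors.** Say that a type $(A,B)$ is *present* in $Z\subseteq Y$ if $Z$ contains at least $\beta n^\ell$ chains of that type. Start from $Y_0=Y$. If some subset of $Y_j$ of size at least $\zeta_j|Y_j|$ has fewer types present, call it $Y_{j+1}$ and continue.

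This process stops at some $j\le k^2$. Write $Y'=Y_j$, $n'=|Y'|\ge\rho_jn$, $h=h_j$, and $\zeta=\zeta_j$. Note that $k\gamma n\le\zeta n'$.

Some type $(A,B)$ is present in $Y'$, and hence in every subset of $Y'$ with at least $\zeta n'$ points. Considering the first two entries of each chain, we obtain:

(∗) Every subset of $Y'$ with at least $\zeta n'$ points contains at least $\beta n^2$ pairs $(p,q)$ with $p\to_Aq$ and $q\to_Bp$.

**Stage 2: $A$ and $B$ are settled and distinct.** Suppose that $A$ is not settled. The argument for $B$ is the same, with the chains reversed. In each $(A,B)$-chain, mark one position $j$ as follows.

- If $g_A>\lambda$, mark a position at which $\hat z_j$ lies in the span of the earlier vectors. By Cramer's rule, $\hat z_j$ is a combination of at most $D$ of them, with coefficients of absolute value at most $D!\,\Delta^{2D}$.
- If $g_A\le\lambda$, apply Lemma 2 to the functions $f_A(p,\cdot)$, $p\in Y$. Mark a position with excess at most $g_A/4+\log D$.

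By averaging, we can fix the marked position and the other $\ell-1$ entries so that the set $Z$ of possible marked entries has at least $\beta n/\ell\ge\gamma n$ points. For every $p\in Z$, the function $|f_A(p,\cdot)|$ is at most $K$ on the fixed earlier entries.

In the first case, it follows that $g_A(Z)\le\lambda<g_A$.

In the second case, $g_A(Z)\le g_A/4+\log(KD)\le g_A/2$, because $g_A>T$ by Lemma 3. Since $A$ is not settled, $V$ meets $[g_A/2,g_A)$.

In both cases $\nu(Z)<\nu(Y)$, contrary to Lemma 3. So $A$ and $B$ are settled.

If $A=B$, fix a nonzero column $z$ of $F_A$. Each pair in (∗) has $q\in W_A(p,z)$ or $p\in W_A(q,z)$. Lemma 4 allows fewer than $2\gamma n^2\le\beta n^2$ such pairs. Hence $A\ne B$.

**Stage 3: The other colors are almost unnecessary.** We claim that for each $z\in Y'$, at most $5\zeta n'$ points $p\in Y'$ make $(p,z)$ both $A$-large and $B$-large.

Consider such a point $p$. Then $p\ne z$, and $p\to_Cz$ for some $C\notin\{A,B\}$. For $i\in\{A,B\}$, put $\alpha_i(p)=\log|f_i(p,z)|$, so that
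$$s_i+3\log K<\alpha_i(p)\le g_i.$$
Apply Lemma 1(b) to the colors $A,B,C$ of $p$, at the point $z[t_p]$. The two largest terms are positive and within a factor $K$ of each other. Let $\omega$ be the ratio defined by their coefficients. There are three cases.

*Case 1: One term has color $i\in\{A,B\}$, and the other has color $i$ or $C$.* Since $1\le f_C(p,z)\le K$, we get
$$\alpha_i(p)-3\log K\le\omega\le2g_i+\log K.$$
This contradicts (3), so the case does not occur.

*Case 2: Both terms have color $C$.* Then $0<c_{C,1}\le K^2c_{C,2}$, and each of the other four terms is at most $Kc_{C,1}$. Thus any nonzero $c_{i,e}$ with $i\in\{A,B\}$ satisfies
$$\log(c_{C,1}/c_{i,e})\ge\alpha_i(p)-\log K>s_i.$$
By (3), this logarithm exceeds $3g_i$. So the four terms of colors $A$ and $B$ are at most $c_{C,1}$ at *every* $q\in Y$.

It follows that $|f_C(p,q)|\le K^3$ for all $q\in Y$. Otherwise, $c_{C,2}f_C(p,q)^2$ would exceed $K$ times each of the other five terms. Now $C$ is live on $Y$ and $3\log K\le T$. By Lemma 3, fewer than $\gamma n$ points $p$ fall into this case for each $C$. The total is at most $k\gamma n\le\zeta n'$.

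*Case 3: The terms are $c_{A,e}|f_A|^e$ and $c_{B,e'}|f_B|^{e'}$.* Let $i\in\{A,B\}$ be the color of larger depth, and put $s=s_i$. Then $\omega\le2g_i+\log K\le3g_i$, so $\omega\le s$ by (3). Consequently,
$$|e\,\alpha_A(p)-e'\alpha_B(p)|\le s+\log K.\tag{4}$$

Suppose that at least $\zeta n'$ points fall into this case with the same $(e,e')$. Column $z$ is then nonzero in both $F_A$ and $F_B$. By (∗) and Lemma 4, two of these points satisfy
$$p\to_Aq,\qquad q\to_Bp,\qquad q\notin W_A(p,z),\qquad p\notin W_B(q,z).$$
Therefore
$$\alpha_A(q)-\alpha_A(p)>Ms_A-2,\qquad \alpha_B(p)-\alpha_B(q)>Ms_B-2.$$
Both right-hand sides are positive. So $e\alpha_A-e'\alpha_B$ increases from $p$ to $q$ by more than $Ms-2\ge2(s+\log K)$, contradicting (4).

There are four choices of $(e,e')$, so Case 3 accounts for at most $4\zeta n'$ points. This proves the claim.

**Stage 4: Shrinking both depths.** For $i\in\{A,B\}$, fix a nonzero column $z_i$ of $F_i$, and put $u_i(p)=|F_i(p,z_i)|$. Call a pair $(p,q)$ in $Y'$ *bad* if it is large for both colors, or if $q\in W_A(p,z_A)\cup W_B(p,z_B)$. By Stage 3 and Lemma 4, at most $7\zeta n'^2$ pairs are bad.

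If $(p,q)$ is $i$-small and not bad, then $u_i(q)>u_i(p)$. Now suppose that neither $(p,q)$ nor $(q,p)$ is bad, and that $u_A(q)\ge u_A(p)$. The pair $(q,p)$ cannot be $A$-small, so it is $B$-small, and $u_B(p)>u_B(q)$. Then $(p,q)$ cannot be $B$-small, so it is $A$-small.

Sort $Y'$ by decreasing $u_A$, and form $h$ consecutive blocks of $\lfloor n'/h\rfloor\ge n'/2h$ points each. Pick $y_j$ uniformly from block $j$, independently for each $j$. The probability that two of the chosen points form a bad pair is at most $28\zeta h^2<1/3$. If no two do, then
$$(y_j,y_{j'})\text{ is $A$-small and }(y_{j'},y_j)\text{ is $B$-small}\quad\text{for all }j'<j.\tag{5}$$

Apply Lemma 2 to this sequence with the functions $f_A(p,\cdot)$, $p\in Y$. Apply it also to the reversed sequence with the functions $f_B(p,\cdot)$, $p\in Y$. Call a position *good* if, for both $i\in\{A,B\}$, its excess for color $i$ is at most $4(Dg_i/h+\log D)$. At least half of the positions are good.

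Hence, for some $j$, the probability that (5) holds and $j$ is good is at least $1/3$. Fix the other $h-1$ points so that the conditional probability is still at least $1/3$. The set $Z$ of successful choices of $y_j$ has
$$|Z|\ge n'/6h.$$

Let $p,q\in Z$. By (5), $|f_A(p,\cdot)|\le L_A$ on the fixed points before position $j$. The bound on the excess of $q$ therefore bounds $|f_A(p,q)|$. The same holds for $B$, using the points after position $j$. For $i\in\{A,B\}$, we obtain
$$g_i(Z)\le\log L_i+4\log D+4Dg_i/h\le5Dg_i/h.$$
The last step uses $\log L_i\le(E_0+1)s_i$, the inequality $1\le s_i<g_i/T$, and the choice of $T$.

Both $g_A$ and $g_B$ are at most $\lambda$. So, by (2),
$$\frac{\Phi(Z)}{\Phi(Y)}\ \ge\ \frac{n'}{6hn}\Big(\frac{h}{5D}\Big)^{1+2\eta}\ >\ 1.$$
This contradicts the choice of $Y$ and proves Proposition 1.

## 5 The Coreset Construction

Apply Theorem 1 of [5] to the lifted points $\hat p\in\mathbb Z^D$, with expansion parameter $1/K$. In time $n(\log\Delta)^{O(1)}$, it returns $P_1\subseteq P$ of size $(\log\Delta)^{O(1)}$ with the following property. Whenever $k$ slabs in $\Re^D$ cover the lift of $P_1$, their $(1/K)$-expansions cover the lift of $P$.

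We thin $P_1$ by sampling, in the manner of Clarkson [4]. Let the integer $N$ be the bound from Proposition 1. Start with $U=P_1$ and $Q=\emptyset$. While $|U|>4N$, draw random subsets of $U$ of size $4N$ until one protects at least half of $U$. Add this subset to $Q$, and remove from $U$ the points it protects. Finally, add the remaining points of $U$ to $Q$.

### Running Time and Size

In any set, the points not protected by the others form an irreducible subset, so there are at most $N$ of them. By symmetry, the last of $4N+1$ random distinct points of $U$ is left unprotected by the first $4N$ with probability less than $1/4$. By Markov's inequality, each draw succeeds with probability at least $1/2$.

There are $O(\log|P_1|)$ rounds, so $|Q|=O(N\log\log\Delta)$. Applying Proposition 1 with $\eta/2$ gives the size claimed in Theorem 2.

We may assume that $\varepsilon$ is rational. Failure of protection is then expressed by an existential sentence in a constant number of real variables. The sentence involves $O(N)$ polynomials of bounded degree, with $O(\log\Delta)$-bit coefficients. It can be decided in time $(\log\Delta)^{O(1)}$ [3], which gives the stated running time.

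### Proof of Coreset Property

Suppose that $k$ tubes cover $P_1[t]$ but their $\varepsilon$-expansions miss $p[t]$, for some $p\in P$. Lemma 1(a) gives $k$ slabs $\{1\le f_i\le K\}$ in $\Re^D$ that cover the lift of $P_1$. Each $f_i$ is positive on the $(1/K)$-expansion of its slab and vanishes at $\hat p$. This contradicts the choice of $P_1$.

Thus $P_1$ is a $(k,\varepsilon)$ coreset of $P$. By construction, $Q$ is a $(k,\varepsilon)$ coreset of $P_1$. Running both steps with $\varepsilon/3$ in place of $\varepsilon$ proves Theorem 2, since $(1+\varepsilon/3)^2\le1+\varepsilon$.
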